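# What Must Recursion Cost? Learning from Accumulated Data Without Knowing Which Data Are Real

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly trained on corpora in which real data lie mixed with the outputs of earlier models. Gerstgrasser et al. (2024) showed that when such data accumulate, the test error of least squares grows by at most a factor of $\pi^2/6$. Later work extended this to regular parametric families, and found other families in which maximum likelihood collapses. We ask whether collapse is ever forced by the learning problem itself. Our learners see only the unordered corpus and must release a model from the given class.

We first consider any model class that contains the truth and is totally bounded in total variation. The second condition is automatic on a finite sample space. If some estimator reaches error $r$, in any metric, with probability $1-\delta$ from $T$ real examples, then some learner starting from $T$ real examples keeps **all generations simultaneously** within $4r$ with probability $1-4\delta$. This holds for every schedule of synthetic batch sizes, with no dependence on dimension or smoothness. Each single generation is within $2r$ with that probability, and the factor $2$ is optimal. The learner is not computationally efficient in general.

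We then determine the optimal cost of accumulation in isotropic Gaussian linear regression. As $T\to\infty$, every learner whose first model has the optimal order of error loses a worst-case factor of at least $5/4$ in every later generation. In high dimension, rounding least squares to a lattice attains $5/4+o(1)$ in all those generations. Thus only the first two terms of $\pi^2/6=1+\frac14+\frac19+\cdots$ are unavoidable.

## 1 Introduction

Text and images produced by generative models are published alongside human work, and the next training run collects both. Repeating this cycle can degrade models until they are useless, a failure known as *model collapse* (Shumailov et al., 2023; Alemohammad et al., 2023; Dohmatob et al., 2024).

Gerstgrasser et al. (2024) observed that the outcome depends on what happens to old data. In their experiments, models deteriorated quickly when synthetic data *replaced* the corpus, and slowly or not at all when synthetic data *accumulated* in it. For least squares they proved that accumulation inflates the test error by at most $\pi^2/6$. Dey and Donoho (2024) found the same asymptotic constant in exponential families. Barzilai and Shamir (2025) proved stability for smooth parametric models over a horizon that depends on the sample size. They also built classes in which maximum likelihood is consistent on real data and nevertheless collapses under accumulation. Appendix A discusses these and other works.

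These results follow a particular training rule, so they leave open whether collapse is *inevitable*. Is there a problem that can be learned from real data, but on which every learner fails once its outputs are mixed in? And where collapse is avoidable, how much accuracy has to be lost?

Both questions are trivial if the learner can identify the real examples or remember its first model. We therefore study *blind* learners, which receive the corpus with no source labels, dates or checkpoints. They must also release a model from the given class, so they cannot append a watermark to it. The difficulty is that the corpus is no longer an independent sample from any one model, and an estimator that works on real data has no guarantee on it.

We begin with arbitrary well-specified classes that are totally bounded in total variation (Sec. 2). For these, **learnability from real data implies learnability under accumulation forever, from the same number of real examples**. The error and the failure probability grow only by absolute constants. We then return to linear regression (Sec. 3). With many samples, high dimension and a first model of the optimal order of error, **the optimal inflation of the test error in later generations is $5/4$**. The lower bound covers all blind learners with such a first model, whatever features of the corpus they use.

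## 2 Accumulating Data Preserves Learnability in Totally Bounded Model Classes

### 2.1 Notation and Preliminaries

**Model Class.** Let $\{P_w:w\in\mathcal W\}$ be distributions on a measurable space, and let the real distribution be $P_{w^*}$ for an unknown $w^*\in\mathcal W$. The class is *totally bounded* if, for every $\varepsilon>0$, finitely many total variation balls of radius $\varepsilon$ cover it. Every class on a finite sample space has this property. That includes any family of generators of bounded-length text or fixed-size digital images. The number of balls never enters our bounds.

**Synthetic Data Generation Process.** The corpus $D_1$ consists of $T$ independent examples from $P_{w^*}$. Fix any positive integers $T_2,T_3,\dots$. At iteration $n\ge1$:

- The learner receives the multiset $D_n$ and releases $\hat w_n\in\mathcal W$.
- A batch of $T_{n+1}$ independent examples from $P_{\hat w_n}$ is added to $D_n$, giving $D_{n+1}$.

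**Blind Learners.** A learner is *blind* if $\hat w_n$ is a measurable function of $n$, the multiset $D_n$, and a random seed drawn independently before any data. Our lower bounds allow the seed to be shared between iterations. The learners constructed in this section use only fresh randomness and do not know the batch sizes.

**Error.** Error is measured by any pseudometric $\rho$ on a set containing $\mathcal W$. Examples are the total variation, Hellinger and Wasserstein distances between models, a distance between parameters, or the difference in a benchmark score. A *real-data estimator* $\tilde w$ is any randomized function of the $T$ real examples. It may take values outside $\mathcal W$. We assume that $\rho(\tilde w,w)$ is measurable for each $w$.

### 2.2 A Learner Whose Drift Is Controlled by the Real Data

Fix a finite set $\mathcal W_0\subseteq\mathcal W$, a prior $\pi$ on it with positive entries, and a family $\mathcal S$ of nonempty subsets covering $\mathcal W_0$. Let $p_v$ be a density of $P_v$ with respect to $\nu=\sum_{u\in\mathcal W_0}P_u$. For a corpus $D$, define

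$$
L_v(D)=\pi_v\prod_{z\in D}p_v(z),\qquad L_S(D)=\sum_{v\in S}L_v(D),\qquad M(D)=\max_{S\in\mathcal S}L_S(D).
$$

The *leading-set sampler* takes two steps at iteration $n$:

1. Choose $S_n\in\mathcal S$ maximizing $L_S(D_n)$, breaking ties in a fixed order.
2. Release $v\in S_n$ with probability $L_v(D_n)/M(D_n)$.

In words, it computes the posterior as though every example were real, keeps the most probable set, and samples within that set. If $M(D_n)=0$, it releases a fixed element of $\mathcal W_0$.

Our first result bounds the whole future of this process in terms of $D_1$. All proofs are in Appendix B.

**Theorem 1.** *Fix any corpus $D_1$ with $M(D_1)>0$ and any batch sizes. For every $n\ge1$, $v\in\mathcal W_0$ and $A\subseteq\mathcal W_0$, the leading-set sampler satisfies*

$$
\mathbb P(\hat w_n=v\mid D_1)\le\frac{L_v(D_1)}{M(D_1)}, \tag{1}
$$

$$
\mathbb P(S_k\cap A=\emptyset\text{ for some }k\ge1\mid D_1)\le\frac{L_{\mathcal W_0\setminus A}(D_1)}{M(D_1)}. \tag{2}
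$$

When $\mathcal S=\{\mathcal W_0\}$, the learner is ordinary posterior sampling. Both sides of (1) then sum to one over $v$, so the law of $\hat w_n$ does not depend on $n$. This special case is a classical property of Bayesian updating (see Appendix A). Taking $\mathcal S$ to consist of sets of small diameter will let us control all iterations on one event.

### 2.3 Error Guarantees Under Accumulating Data

A poorly chosen prior gives a poor first model, and Theorem 1 would only preserve that. A fixed-point argument supplies one prior that works for every $w^*$.

**Theorem 2.** *Let the model class be totally bounded, and fix $T\ge1$ and $\varepsilon>0$.*

*(a) Suppose a real-data estimator satisfies $\mathbb P(\rho(\tilde w,w^*)>r)\le\delta$ for every $w^*\in\mathcal W$. Then there is a blind learner such that, for every $w^*\in\mathcal W$ and all batch sizes,*

$$
\sup_{n\ge1}\ \mathbb P\big(\rho(\hat w_n,w^*)>2r\big)\le3\delta+\varepsilon,
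\qquad
\mathbb P\Big(\sup_{n\ge1}\rho(\hat w_n,w^*)>4r\Big)\le3\delta+\varepsilon .
$$

*(b) Suppose $\rho$ is bounded, $p\ge1$, and a real-data estimator satisfies $\mathbb E\,\rho(\tilde w,w^*)^p\le R$ for every $w^*\in\mathcal W$. Then there is a blind learner such that, for every $w^*\in\mathcal W$ and all batch sizes,*

$$
\sup_{n\ge1}\ \mathbb E\,\rho(\hat w_n,w^*)^p\le2^pR+\varepsilon .
$$

These are worst-case guarantees: $w^*$ is not drawn from the prior. They require no differentiability, identifiability or common support, and maximum likelihood need not be consistent.

**Sample Complexity.** Let $T_{\rm real}(r,\delta)$ be the least number of real examples that suffices for error $r$ with probability $1-\delta$, for every $w^*$. Let $T_{\rm accum}(r,\delta)$ be the least number with which a blind learner achieves this in all iterations simultaneously, for all batch sizes. For totally bounded classes and $\delta>0$, part (a) gives

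$$
T_{\rm accum}(4r,4\delta)\ \le\ T_{\rm real}(r,\delta)\ \le\ T_{\rm accum}(r,\delta).
$$

**Cross-Entropy.** Suppose the sample space is finite and every model gives every example probability at least $e^{-B}$. Write $H^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. Always $H^2\le\mathrm{KL}$, and within the class $\mathrm{KL}\le(2+B)H^2$ (Birgé and Massart, 1998). By part (b), if expected excess cross-entropy $R$ is attainable on real data, then $4(2+B)R+\varepsilon$ is attainable at every iteration.

### 2.4 The Factor of Two Is Optimal, and Replacing Data Admits No Such Guarantee

**Proposition 3.** *For every integer $k\ge5$ there are a finite model class on $k$ symbols, a metric $\rho$, and batch sizes with $T=1$ for which both of the following hold.*

- *A real-data estimator always has error at most $1$.*
- *Every blind learner has $\mathbb P(\rho(\hat w_n,w^*)=2)\ge1-4/k$ for some $w^*$ and some $n\le k$.*

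So neither the radius $2r$ nor the factor $2^p$ in Theorem 2 can be reduced.

Now suppose that $D_{n+1}$ consists only of $T$ new examples from $P_{\hat w_n}$. A standard coupling shows that no choice of learner helps.

**Proposition 4.** *Suppose $P_w\ge\gamma\mu$ for all $w$, for some probability measure $\mu$ and some $\gamma>0$. When data are replaced, for any blind learner, the laws of $\hat w_n$ under any two values of $w^*$ are within $(1-\gamma^T)^n$ in total variation.*

Softmax language models with bounded logits and bounded length meet the class assumptions of both Theorem 2 and Proposition 4. For such a class, every blind learner forgets the real distribution when data are replaced at a fixed sample size. When data accumulate, some blind learner retains its real-data accuracy up to constants.

## 3 Accumulating Data Costs a Factor of 5/4 in High-Dimensional Linear Models

### 3.1 Notation and Preliminaries

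**Data.** We use the setting of Gerstgrasser et al. (2024), which builds on Mobahi et al. (2020) and Dohmatob et al. (2024). The design $X\in\mathbb R^{T\times d}$ has independent $\mathcal N(0,I_d)$ rows $x_i$, with $T\ge d+2$. Every iteration labels the same design:

$$
Y_1=Xw^*+E_1,\qquad Y_{n+1}=X\hat w_n+E_{n+1}.
$$

The noise vectors $E_n$ are independent $\mathcal N(0,\sigma^2I_T)$, with $\sigma>0$ known. The corpus $D_n$ is the multiset of pairs $(x_i,Y_{k,i})$ with $i\le T$ and $k\le n$.

**Test Error.** Write

$$
E_{\rm test}(\hat w)=\mathbb E\|\hat w-w^*\|^2,\qquad E_{\rm real}=\frac{\sigma^2d}{T-d-1}.
$$

The second quantity is the test error of least squares on the real data. Gerstgrasser et al. proved that least squares on $D_n$ has test error $E_{\rm real}\sum_{k\le n}k^{-2}$, which tends to $E_{\rm real}\,\pi^2/6$.

### 3.2 The Optimal Test Error Under Accumulating Data

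**Theorem 5.** *Fix $d$ and $K<\infty$. For each $T$, take any blind learner with $\sup_{w^*}E_{\rm test}(\hat w_1)\le K E_{\rm real}$. Then*

$$
\liminf_{T\to\infty}\ \inf_{n\ge2}\ \sup_{w^*\in\mathbb R^d}\ \frac{E_{\rm test}(\hat w_n)}{E_{\rm real}}\ \ge\ \frac54 .
$$

The condition on $\hat w_1$ excludes a learner that makes its first model so inaccurate that its labels can be recognized afterwards.

**Theorem 6.** *For every $\varepsilon>0$ there is a $d_0$ with the following property. For all $d\ge d_0$ and $T\ge d+2$, each of the guarantees below is achieved, for all $w^*\in\mathbb R^d$, by a blind learner with a shared seed.*

*(a) $E_{\rm test}(\hat w_n)\le(\frac43+\varepsilon)E_{\rm real}$ for all $n\ge1$.*

*(b) $E_{\rm test}(\hat w_1)\le(2+\varepsilon)E_{\rm real}$, and $E_{\rm test}(\hat w_n)\le(\frac54+\varepsilon)E_{\rm real}$ for all $n\ge2$.*

For any $K>2$, the two theorems identify $5/4$ as the minimax inflation over iterations $n\ge2$, when $T\to\infty$ and then $d\to\infty$.

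Least squares pays the whole series because it passes the noise of every batch on to its successor. The learners of Theorem 6 instead round the least squares fit to a randomly shifted lattice. With high probability, later fits stay in the same lattice cell, so later noise is removed entirely. The remaining cost is one rounding error, which need only be large enough for the cell to absorb the noisiest step. That step is the second iteration, whose contribution is $1/4$.

## 4 Discussion

For well-specified, totally bounded classes, **accumulating data never forces model collapse**. When a training rule collapses on such a class, another rule with the same information stays within a constant factor of the best real-data error. In linear regression, even the constant $\pi^2/6$ belongs to least squares and not to the problem.

These results describe what is statistically possible. The learner of Theorem 2 may use an enormous finite set and a prior obtained from Brouwer's theorem, and Theorem 6 uses nearest-point decoding in a high-dimensional lattice. We also assume that each iteration releases one model, that all iterations follow the prescribed rule, and that no new real data arrive.

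Three questions remain open. We do not know whether total boundedness can be removed from Theorem 2. The best radius for all iterations simultaneously lies between $2r$ and $4r$. In regression, if the first iteration is counted too, the optimal limiting constant lies between $5/4$ and $4/3$.

## References

- Alemohammad, S., et al. (2023). Self-consuming generative models go MAD. arXiv:2307.01850.
- Amin, K., Bie, A., Kong, W., Syed, U., and Vassilvitskii, S. (2026). Learning from synthetic data: Limitations of ERM. arXiv:2601.15468.
- Barzilai, D., and Shamir, O. (2025). When models don't collapse: On the consistency of iterative MLE. arXiv:2505.19046.
- Birgé, L., and Massart, P. (1998). Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. *Bernoulli* 4.
- Chazelle, B., and Wang, C. (2017). Self-sustaining iterated learning. *ITCS*.
- Dey, A., and Donoho, D. (2024). Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812.
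- Dohmatob, E., Feng, Y., and Kempe, J. (2024). Model collapse demystified: The case of regression. arXiv:2402.07712.
- Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS.
- Erez, U., Litsyn, S., and Zamir, R. (2005). Lattices which are good for (almost) everything. *IEEE Trans. Inf. Theory* 51.
- Erez, U., and Zamir, R. (2004). Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding. *IEEE Trans. Inf. Theory* 50.
- Fong, E., Holmes, C., and Walker, S. G. (2023). Martingale posterior distributions. *J. R. Stat. Soc. B* 85.
- Gerstgrasser, M., et al. (2024). Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413.
- Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.
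- Griffiths, T. L., and Kalish, M. L. (2007). Language evolution by iterated learning with Bayesian agents. *Cognitive Science* 31.
- Grover, P., and Sahai, A. (2010). Witsenhausen's counterexample as assisted interference suppression. *Int. J. Systems, Control and Communications* 2.
- Hardt, M. (2026). Retraining seeks stable signals. arXiv:2607.15623.
- Kalai, A., and Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71.
- Kanabar, M., and Gastpar, M. (2025). Model non-collapse: Minimax bounds for recursive discrete distribution estimation. arXiv:2501.19273.
- Kazdan, J., et al. (2024). Collapse or thrive? Perils and promises of synthetic data in a self-generating world. arXiv:2410.16713.
- Mobahi, H., Farajtabar, M., and Bartlett, P. (2020). Self-distillation amplifies regularization in Hilbert space. *NeurIPS*.
- Shumailov, I., et al. (2023). The curse of recursion: Training on generated data makes models forget. arXiv:2305.17493.
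- Sutivong, A., Chiang, M., Cover, T. M., and Kim, Y.-H. (2005). Channel capacity and state estimation for state-dependent Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Turgeman, R., and Tirer, T. (2026). Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259.
- Wang, S., and Zhang, X. (2026). When does self-consuming training match the clean PAC rate? arXiv:2612.20411.
- Witsenhausen, H. S. (1968). A counterexample in stochastic optimum control. *SIAM J. Control* 6.

## Appendix A: Prior and Related Work

**Prior Empirical Work.** Shumailov et al. (2023) and Alemohammad et al. (2023) documented degradation under recursive training. Gerstgrasser et al. (2024) and Kazdan et al. (2024) compared replacement with accumulation across several kinds of generative model.

**Theory for Specific Learners.** Dey and Donoho (2024) treat asymptotically linear estimators in exponential families, with the number of iterations fixed as the sample size grows. Rounding at the scale of the statistical error is not asymptotically linear, so Theorem 6 does not conflict with their universality result. Barzilai and Shamir (2025) assume smoothness, nonsingular Fisher information, and a sample size at least polylogarithmic in the number of iterations. Their counterexamples concern maximum likelihood and do not rule out other learners. Turgeman and Tirer (2026) and Hardt (2026) characterize consistency when new real data keep arriving, for pooled Gaussian estimation and population cross-entropy minimization respectively.

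**Optimizing over Learners.** Kanabar and Gastpar (2025) prove minimax bounds for discrete distributions. Amin et al. (2026) improve on pooled averaging by weighting generations unequally. They and Wang and Zhang (2026) also give general learners for binary classification. In these works the learner knows which iteration each example came from. In our setting, that information would reveal the real data.

**Sources of the Techniques.**

- The stationarity of posterior sampling is a form of the martingale property used by Doob (1949) and Fong et al. (2023). Griffiths and Kalish (2007) showed that Bayesian samplers revert to the prior when data are replaced. Chazelle and Wang (2017) prevented this by growing the sample size.
- Selecting a ball of largest posterior mass appears in Ghosal et al. (2000). The telescoping step in Theorem 1 is the "be the leader" inequality of online learning (Kalai and Vempala, 2005). Here it bounds the law of the self-generated corpus.
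- Quantizing to protect information for a later, memoryless decision maker is the idea of Witsenhausen (1968), studied in high dimension by Grover and Sahai (2010). Our handling of the lattice rounding error follows Erez and Zamir (2004).
- For learners that see only the pooled least squares fit, the term $1/4$ is analogous to the state-estimation bound of Sutivong et al. (2005). Theorem 5 needs a further argument because its learners see every label.

## Appendix B: Proofs

### B.1 General Model Classes

We start with the lemma that selects the prior. Write $\pi(v\mid D)=L_v(D)/L_{\mathcal W_0}(D)$. Let $\mathbb E_w$ denote expectation over $D_1\sim P_w^{\otimes T}$ and the randomness of $\tilde w$.

**Lemma 7.** *Let $\mathcal W_0$ be finite. Let $\ell(v,\tilde w)\in[0,b]$ satisfy $\mathbb E_v\,\ell(v,\tilde w)\le a$ for every $v\in\mathcal W_0$. For every $\eta>0$ there is a prior $\pi$ with positive entries such that*

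$$
f_w(\pi):=\mathbb E_w\sum_{v\in\mathcal W_0}\pi(v\mid D_1)\,\ell(v,\tilde w)\le a+\eta\qquad\text{for all }w\in\mathcal W_0 .
$$

*Proof.* By Bayes' rule, every positive prior satisfies

$$
\sum_w\pi_wf_w(\pi)=\sum_v\pi_v\,\mathbb E_v\,\ell(v,\tilde w)\le a. \tag{3}
$$

Choose $\lambda>0$ with $\log|\mathcal W_0|\le\lambda\eta$, and define

$$
F(\pi)_w=\frac{e^{\lambda f_w(\pi)}}{Z(\pi)},\qquad Z(\pi)=\sum_ue^{\lambda f_u(\pi)} .
$$

The priors whose entries are all at least $e^{-\lambda b}/|\mathcal W_0|$ form a nonempty compact convex set, which $F$ maps into itself. On this set each $f_w$ is continuous by dominated convergence, since $L_{\mathcal W_0}(D_1)>0$ almost surely under $P_w^{\otimes T}$.

Brouwer's theorem gives a fixed point $\pi$, at which $\lambda f_w=\log Z+\log\pi_w$. Averaging over $\pi$ gives

$$
\lambda\sum_w\pi_wf_w=\log Z+\sum_w\pi_w\log\pi_w\ \ge\ \lambda\max_wf_w-\log|\mathcal W_0| .
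$$

Together with (3), this proves the lemma. $\square$

We next derive Theorem 2 from Lemma 7 and Theorem 1.

*Proof of Theorem 2.* Fix $\eta>0$. Choose a finite $\mathcal W_0\subseteq\mathcal W$ such that every $P_w$ is within $\eta/T$ in total variation of some $P_{w_0}$ with $w_0\in\mathcal W_0$. The corresponding laws of $(D_1,\tilde w)$ are then within $\eta$.

Given $\ell$ as in Lemma 7, take the prior that the lemma provides. Put

$$
\beta=\sum_v\pi(v\mid D_1)\,\ell(v,\tilde w),
$$

with $\beta=b$ when $L_{\mathcal W_0}(D_1)=0$. Since $0\le\beta\le b$,

$$
\mathbb E_{w^*}\beta\le a+(1+b)\eta\qquad\text{for every }w^*\in\mathcal W. \tag{4}
$$

Given $D_1$, the recursive process does not depend on $w^*$ and is independent of $\tilde w$. We may therefore apply Theorem 1 conditionally on $(D_1,\tilde w)$.

*(a)* Take $\ell(v,\tilde w)=\mathbf 1\{\rho(v,\tilde w)>r\}$, so that $a=\delta$ and $b=1$. Let $\mathcal S$ consist of all nonempty subsets of $\mathcal W_0$ with diameter at most $2r$. Set

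$$
A=\{v\in\mathcal W_0:\rho(v,\tilde w)\le r\}.
$$

If $\beta<1$, then $A\in\mathcal S$, and so $M(D_1)\ge L_A(D_1)=(1-\beta)L_{\mathcal W_0}(D_1)$. By Theorem 1, each of the events

$$
\{\hat w_n\notin A\}\qquad\text{and}\qquad\{S_k\cap A=\emptyset\text{ for some }k\}
$$

has conditional probability at most $\min\{1,\beta/(1-\beta)\}\le2\beta$. The bound $2\beta$ is trivial when $\beta=1$. By (4), each event has probability at most $2\delta+4\eta$.

Outside a further event of probability at most $\delta$, we have $\rho(\tilde w,w^*)\le r$. In that case $\hat w_n\in A$ implies $\rho(\hat w_n,w^*)\le2r$. Likewise, any $v\in S_k\cap A$ gives

$$
\rho(\hat w_k,w^*)\le\rho(\hat w_k,v)+\rho(v,\tilde w)+\rho(\tilde w,w^*)\le4r .
$$

Taking $\eta=\varepsilon/4$ proves both claims.

*(b)* Take $\ell=\rho^p$, $a=R$, $b=\sup\rho^p$ and $\mathcal S=\{\mathcal W_0\}$. By (1) and (4),

$$
\mathbb E\,\rho(\hat w_n,\tilde w)^p\le R+(1+b)\eta .
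$$

Minkowski's inequality gives

$$
\big(\mathbb E\,\rho(\hat w_n,w^*)^p\big)^{1/p}\le\big(R+(1+b)\eta\big)^{1/p}+R^{1/p}.
$$

The claim follows for small enough $\eta$. $\square$

*Proof of Theorem 1.* Condition on $D_1$. If $M(D_k)>0$, the released model has positive weight and gives its own batch positive density almost surely. Hence $M(D_k)>0$ for all $k$, almost surely.

The learner uses fresh randomness. So, given the first $k$ batches, the next batch has density

$$
\sum_{v\in S_k}\frac{L_v(D_k)}{M(D_k)}\prod_{z\text{ in batch }k+1}p_v(z)=\frac{L_{S_k}(D_{k+1})}{M(D_k)}\le\frac{M(D_{k+1})}{M(D_k)}
$$

with respect to $\nu^{\otimes T_{k+1}}$. Multiplying these bounds, the joint density $q_n$ of batches $2,\dots,n$ satisfies

$$
q_n\le\frac{M(D_n)}{M(D_1)}. \tag{5}
$$

Integrating over these batches,

$$
\mathbb P(\hat w_n=v\mid D_1)=\int_{q_n>0}q_n\,\mathbf 1\{v\in S_n\}\frac{L_v(D_n)}{M(D_n)}\le\int\frac{L_v(D_n)}{M(D_1)}=\frac{L_v(D_1)}{M(D_1)} .
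$$

This proves (1).

For (2), let $N$ be the first $k$ with $S_k\cap A=\emptyset$. The event $\{N=n\}$ is determined by the first $n$ batches. On it, $M(D_n)=L_{S_n}(D_n)\le\sum_{v\notin A}L_v(D_n)$. Let $\mathbb P^v$ be the law under which all examples after $D_1$ are independent draws from $P_v$. By (5),

$$
\mathbb P(N=n\mid D_1)\le\sum_{v\notin A}\int\mathbf 1\{N=n\}\frac{L_v(D_n)}{M(D_1)}=\sum_{v\notin A}\frac{L_v(D_1)}{M(D_1)}\,\mathbb P^v(N=n).
$$

Sum over $n$ and use $\sum_n\mathbb P^v(N=n)\le1$. $\square$

*Proof of Proposition 3.* **Construction.** The sample space is $[k]=\{1,\dots,k\}$. The class has *leaves* $a_{j,i}$ and *centers* $c_j$, for $i,j\in[k]$. Leaf $a_{j,i}$ always emits $j$. Every center emits a uniform symbol.

Set $\rho(c_j,a_{j,i})=1$, and $\rho(c_j,c_{j'})=1$ for $j\ne j'$. All other distinct pairs are at distance $2$. This is a metric, since all nonzero distances are $1$ or $2$. The estimator that returns $c_j$ on seeing $j$ always has error at most $1$.

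**Batch sizes.** Take two corpora of equal size and add $t$ uniform symbols to each. The laws of the resulting multisets approach each other in total variation as $t\to\infty$. To see this, it suffices to treat corpora that differ by changing one symbol $j$ into $j'$. Given the counts of all other symbols, the number of added $j$'s is $\mathrm{Bin}(m,1/2)$, where $m\to\infty$ in probability. Shifting this law by one changes it by $o(1)$ in total variation.

There are finitely many corpora of each size. We can therefore choose $T_2,T_3,\dots$ successively so that, whenever $\hat w_n$ is a center, the conditional law of $D_{n+1}$ is within $1/k$ of a fixed law $\mu_n$, whatever $D_n$ is.

**Lower bound.** Let $w^*=a_{J,I}$, with $J$ and $I$ independent and uniform. Fix the learner's seed. Let $\Gamma_n$ be the largest probability of guessing $J$ from $D_n$, and let $s_n=\mathbb P(\hat w_n=c_J)$. Let $g$ be an optimal guessing rule for $D_{n+1}$, and let $C$ be the event that $\hat w_n$ is a center.

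Consider the following randomized guess from $D_n$. If $\hat w_n=c_j$, guess $j$. Otherwise, simulate $D_{n+1}$ and apply $g$. Randomization cannot beat $\Gamma_n$, so

$$
s_n+\mathbb P\big(C^c,\ g(D_{n+1})=J\big)\le\Gamma_n .
$$

By the choice of batch sizes,

$$
\mathbb P\big(C,\ g(D_{n+1})=J\big)\le\frac1k\sum_{j}\mu_n(g=j)+\frac1k=\frac2k .
$$

Thus $\Gamma_{n+1}\le\Gamma_n-s_n+2/k$, and summing gives $\sum_{n\le k}s_n\le3$. After averaging over the seed, some $n\le k$ has $\mathbb P(\hat w_n=c_J)\le3/k$.

The index $I$ is independent of $J$, the seed and all the data, so $\mathbb P(\hat w_n=w^*)\le1/k$. Every other output is at distance $2$ from $w^*$. The claimed bound therefore holds on average over $(J,I)$, and hence for some leaf. $\square$

*Proof of Proposition 4.* Run the two processes with the same seed. In both, the conditional law of every batch dominates $\gamma^T\mu^{\otimes T}$. At each iteration we can therefore couple the batches to be equal with probability at least $\gamma^T$. Once they are equal, the released models agree and the processes can be kept equal forever. $\square$

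### B.2 Linear Models

Let $G=X^\top X$ and $U=XG^{-1/2}$, so that $U^\top U=I_d$. Denote the rows of $U$ by $u_i$. We use the coordinates

$$
\theta=G^{1/2}w^*/\sigma,\qquad\hat\theta_n=G^{1/2}\hat w_n/\sigma,\qquad Z_n=U^\top Y_n/\sigma .
$$

Then $Z_1=\theta+\xi_1$ and $Z_{n+1}=\hat\theta_n+\xi_{n+1}$, where the $\xi_n$ are independent $\mathcal N(0,I_d)$ and independent of $X$. In these coordinates the least squares fit to $D_n$ is

$$
m_n=\frac{Z_1+\dots+Z_n}{n}.
$$

Both $G$ and $m_n$ can be computed from the multiset $D_n$.

*Proof of Theorem 5.* By scaling, take $\sigma=1$. Since $d$ is fixed, there is a sequence $\eta_T\to0$ for which the event

$$
\Omega_T=\Big\{\|G/T-I_d\|_{\rm op}\le\eta_T,\ \ \max_i\|u_i\|^2\le\eta_T\Big\}
$$

has probability tending to one. Draw $w^*\sim\mathcal N(0,\tau^2I_d)$ independently of everything else. For the rest of the proof, $\mathbb P$ and $\mathbb E$ are conditional on $\Omega_T$. The notation $o(1)$ refers to letting $\tau\to\infty$ and then $T\to\infty$.

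On $\Omega_T$, the quantity $\|\hat\theta_n-\theta\|^2$ lies between $(1\pm\eta_T)\,T\|\hat w_n-w^*\|^2$. So the hypothesis gives $\mathbb E\|\hat\theta_1-\theta\|^2\le2Kd$ for all large $T$ and all $\tau$. It suffices to prove

$$
\inf_{n\ge2}\mathbb E\|\hat\theta_n-\theta\|^2\ge\tfrac54d-o(1).
$$

**Step 1: reduction to the difference between two batches.** Let $\omega$ consist of $X$ and the seed. Let $\mathcal G$ be generated by $\omega$ and the unordered pairs $\{Y_{1,i},Y_{2,i}\}$, $i\le T$. For $n\ge2$, $\hat\theta_n$ is a function of this information and independent later noise. Its mean squared error is therefore at least that of $g=\mathbb E[\theta\mid\mathcal G]$.

Given $(\omega,Y_1)$, the labels $Y_2$ carry no further information about $\theta$. Hence, given $(\omega,Y_1,Y_2)$, the vector $\theta$ is Gaussian with covariance $I-(I+\tau^2G)^{-1}$ and mean $\bar\theta=Z_1-(I+\tau^2G)^{-1}Z_1$. It follows that

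$$
\mathbb E\|g-\theta\|^2=d-o(1)+\mathbb E\|g-\bar\theta\|^2,\qquad\mathbb E\|\bar\theta-Z_1\|^2=\mathbb E\operatorname{tr}(I+\tau^2G)^{-1}=o(1).
$$

Put $\Delta=Z_1-Z_2$ and $h=2(g-m_2)$. Then $h$ is $\mathcal G$-measurable and $Z_1-g=(\Delta-h)/2$. By the triangle inequality in $L^2$, it remains to show

$$
\mathbb E\|\Delta-h\|^2\ge d-o(1). \tag{6}
$$

**Step 2: a change of measure that removes the first learner.** Let $Y_k^\perp=(I-UU^\top)Y_k$. Given $\omega$, the vectors $Z_1,Y_1^\perp,Y_2^\perp$ are independent. The first is $\mathcal N(0,I+\tau^2G)$, and the other two are standard Gaussian on the orthogonal complement of the columns of $U$. Together with $\omega$ and $\Delta$, they determine $Y_1$, $Y_2$ and $h$.

Let $\phi$ and $\psi$ be the densities of $\mathcal N(0,I_d)$ and $\mathcal N(0,2I_d)$. Given $(\omega,Z_1,Y_1^\perp,Y_2^\perp)$, the vector $\Delta$ has density $x\mapsto\phi(Z_1-\hat\theta_1-x)$. The value of this density at $\Delta$ is $\phi(\xi_2)$. Let $\mathbb Q$ be the law under which $\Delta$ is instead drawn independently from $\psi$.

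Fix $t>0$. Let $\chi:\mathbb R^d\to[0,1]$ be continuous, compactly supported and equal to one on $\{\|x\|\le t\}$. For $y\in\mathbb R^d$, put

$$
f_y(x)=\frac{\chi(x)\,\phi(x-y)}{\psi(x)}.
$$

Then $\int f_y\psi\le1$, and

$$
\mathbb E\left[\chi(\Delta)\frac{\phi(\Delta-h)}{\phi(\xi_2)}\right]=\mathbb E_{\mathbb Q}\,f_h(\Delta). \tag{7}
$$

The functions $f_y$ are uniformly bounded and equicontinuous, and they share a compact support. By the Arzelà–Ascoli theorem they form a totally bounded family in the supremum norm.

**Step 3: the right side of (7) is at most $1+o(1)$.** Define $\mathbb Q'$ like $\mathbb Q$, except that $m_2=Z_1-\Delta/2$, in place of $Z_1$, is $\mathcal N(0,I+\tau^2G)$ and independent of $(\Delta,Y_1^\perp,Y_2^\perp)$ given $\omega$. The two laws differ by shifting this Gaussian by $\Delta/2$. Their total variation distance therefore tends to zero as $\tau\to\infty$, and we may work under $\mathbb Q'$.

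Under $\mathbb Q'$ and given $\omega$,

$$
Y_1-Y_2=U\Delta+Y_1^\perp-Y_2^\perp\sim\mathcal N(0,2I_T),
$$

and this vector is independent of $Y_1+Y_2=2Um_2+Y_1^\perp+Y_2^\perp$. The unordered pairs record only $Y_1+Y_2$ and the coordinatewise absolute values of $Y_1-Y_2$. Given $\mathcal G$, the signs of $Y_1-Y_2$ are therefore independent and uniform.

Take further independent uniform signs $s_1,\dots,s_T$, and set

$$
\Delta'=U^\top\operatorname{diag}(s)\,(Y_1-Y_2).
$$

Given $\mathcal G$, this is an independent copy of $\Delta$. Given $(X,s)$, the pair $(\Delta,\Delta')$ is jointly Gaussian, with marginals $\mathcal N(0,2I_d)$ and cross-covariance $2\sum_is_iu_iu_i^\top$. Averaged over $s$, the squared Frobenius norm of this matrix is

$$
4\sum_i\|u_i\|^4\le4d\,\eta_T .
$$

So $(\Delta,\Delta')$ converges in law to an independent pair as $T\to\infty$. Its law does not depend on $\tau$ or on the learner. For every bounded continuous $f$,

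$$
\operatorname{Var}_{\mathbb Q'}\big(\mathbb E_{\mathbb Q'}[f(\Delta)\mid\mathcal G]\big)=\operatorname{Cov}_{\mathbb Q'}\big(f(\Delta),f(\Delta')\big)\to0 .
$$

Apply this to the members of arbitrarily fine finite nets of $\{f_y\}$. Since $h$ is $\mathcal G$-measurable,

$$
\mathbb E_{\mathbb Q'}f_h(\Delta)\le\mathbb E_{\mathbb Q'}\sup_y\mathbb E_{\mathbb Q'}[f_y(\Delta)\mid\mathcal G]\le\sup_y\int f_y\psi+o(1)\le1+o(1).
$$

**Step 4: conclusion.** Let $F=\{\|\Delta\|\le t\}$. Since $\Delta=\xi_1-(\hat\theta_1-\theta)-\xi_2$, Markov's inequality gives $\mathbb P(F^c)\le6(1+K)d/t^2$. Take $t$ large enough that this is below $1/2$. By (7), Step 3 and Jensen's inequality,

$$
\tfrac12\,\mathbb E\big[\|\xi_2\|^2-\|\Delta-h\|^2\ \big|\ F\big]\le\log\frac{1+o(1)}{\mathbb P(F)} .
$$

Multiply by $2\mathbb P(F)$. Using $x\log(1/x)\le1-x$, the Cauchy–Schwarz inequality and $\mathbb E\|\xi_2\|^4\le3d^2$, we obtain

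$$
\mathbb E\|\Delta-h\|^2\ge d-d\sqrt{3\,\mathbb P(F^c)}-2\,\mathbb P(F^c)-o(1).
$$

As $t$ can be arbitrarily large, (6) follows. $\square$

The upper bound uses the following published existence result.

**Lemma 8** (Erez, Litsyn and Zamir, 2005). *There are lattices $\Lambda_d\subset\mathbb R^d$ whose Voronoi cells $V_d$ have the volume of a ball of radius $\sqrt d$ and satisfy the following as $d\to\infty$.*

1. *$V_d$ lies in the centered ball of radius $(1+o(1))\sqrt d$.*
2. *$V_d$ contains the centered ball of radius $(\frac12-o(1))\sqrt d$.*
3. *For each $0<v<1$ there is a $c>0$ with $\mathbb P(\mathcal N(0,vI_d)\notin V_d)\le e^{-cd}$ for all large $d$.*

*Proof of Theorem 6.* For part (a), set $a=0$ and fix $\kappa\in(\frac13,\frac12)$. For part (b), set $a=1$ and fix $\kappa\in(\frac14,\frac12)$. Let $\Lambda=\sqrt\kappa\,\Lambda_d$, with Voronoi cell $V$.

The shared seed is a uniform point $\zeta\in V$. Let $[x]$ denote the point of $\zeta+\Lambda$ nearest to $x$. The learner releases

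$$
\hat\theta_1=[m_1]-a\,(m_1-[m_1]),\qquad\hat\theta_n=[m_n]\quad(n\ge2).
$$

The errors $\hat\theta_n-\theta$ depend only on the $\xi_k$ and on $\zeta-\theta$ modulo $\Lambda$, which is uniform given $X$. They are therefore independent of $X$, and their law does not depend on $w^*$ or $T$. The inverse Wishart identity $\mathbb E\,G^{-1}=I_d/(T-d-1)$ then gives

$$
E_{\rm test}(\hat w_n)=E_{\rm real}\cdot\frac{\mathbb E\|\hat\theta_n-\theta\|^2}{d}. \tag{8}
$$

Below, all asymptotic notation refers to $d\to\infty$, and $C$ denotes absolute constants.

**Step 1: the first rounding.** Let $q=[m_1]$ and $e=m_1-q$. Because of the random shift, $e$ is uniform on $V$ and independent of all the $\xi_k$. We have $q-\theta=\xi_1-e$ and $\hat\theta_1-\theta=\xi_1-(1+a)e$. Property 1 of Lemma 8 yields

$$
\mathbb E\|q-\theta\|^2\le(1+\kappa+o(1))\,d,\qquad\mathbb E\|\hat\theta_1-\theta\|^2\le\big(1+(1+a)^2\kappa+o(1)\big)\,d. \tag{9}
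$$

**Step 2: with high probability, all later models equal $q$.** For $n\ge2$, define

$$
W_n=\frac{(1-a)e+\xi_2+\dots+\xi_n}{n}.
$$

If $\hat\theta_k=q$ for $2\le k<n$, then $m_n=q+W_n$. Let $F$ be the event that every $W_n$ lies in the interior of $V$. By induction, $\hat\theta_n=q$ for all $n\ge2$ on $F$. We show that $\mathbb P(F^c)=o(1)$.

By Stirling's formula, $V$ has volume $(2\pi\kappa)^{d/2}\exp(d/2+o(d))$. By property 1, the density of $\mathcal N(0,\kappa I_d)$ is at least $(2\pi\kappa)^{-d/2}\exp(-d/2-o(d))$ on $V$. So the density of $e$ is at most $\exp(o(d))$ times this Gaussian density. Consequently

$$
\mathbb P(W_n\notin\operatorname{int}V)\le\exp(o(d))\,\mathbb P\big(\mathcal N(0,v_nI_d)\notin V\big),\qquad v_n=\frac{(1-a)^2\kappa+n-1}{n^2}.
$$

We have $v_n<\kappa$ for all $n\ge2$. For $a=0$ this is equivalent to $\kappa>1/(n+1)$, and for $a=1$ it follows from $(n-1)/n^2\le1/4$. By property 3, the terms with $n<200$ contribute $o(1)$ in total.

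For large $d$, we have $\|e\|\le\sqrt d$, and the interior of $V$ contains the ball of radius $\sqrt d/5$. For $n\ge200$, the event $W_n\notin\operatorname{int}V$ therefore forces $\|\xi_2+\dots+\xi_n\|\ge n\sqrt d/10$. By Chebyshev's inequality, this has probability at most

$$
\mathbb P\big(\chi_d^2\ge nd/100\big)\le\frac{2}{d\,(n/100-1)^2}.
$$

These terms sum to $O(1/d)$. Hence $\mathbb P(F^c)=o(1)$.

**Step 3: the exceptional event contributes little.** Write $\|Y\|_{L^4}=(\mathbb E\|Y\|^4)^{1/4}$. For $n\ge2$, let $H_n=n(m_n-[m_n])$. Since $\hat\theta_n=[m_n]$,

$$
(n+1)\big(m_{n+1}-[m_n]\big)=H_n+\xi_{n+1}.
$$

Passing to the nearest lattice point can only reduce the distance, so $\|H_{n+1}\|\le\|H_n+\xi_{n+1}\|$. Similarly, $\|H_2\|\le\|e\|+\|\xi_2\|$.

For fixed $x$ and standard Gaussian $\xi$,

$$
\mathbb E\|x+\xi\|^4=(\|x\|^2+d)^2+4\|x\|^2+2d\le(\|x\|^2+3d)^2 .
$$

Minkowski's inequality gives $\|H_{n+1}\|_{L^4}^2\le\|H_n\|_{L^4}^2+3d$, and so $\|H_n\|_{L^4}\le C\sqrt{nd}$.

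The increments of the fit are $m_{k+1}-m_k=(\xi_{k+1}-H_k/k)/(k+1)$ for $k\ge2$. Summing them,

$$
\hat\theta_n-\theta=(m_2-\theta)+\sum_{k=3}^n\frac{\xi_k}{k}-\sum_{k=2}^{n-1}\frac{H_k}{k(k+1)}-\frac{H_n}{n}.
$$

Each of the four terms has $L^4$ norm at most $C\sqrt d$, uniformly in $n$. For the second, this holds because it is Gaussian with covariance at most $I_d$. For the third, it holds because $\sum_kk^{-3/2}<\infty$.

By the Cauchy–Schwarz inequality and (9),

$$
\sup_{n\ge2}\mathbb E\|\hat\theta_n-\theta\|^2\le\mathbb E\|q-\theta\|^2+Cd\sqrt{\mathbb P(F^c)}\le(1+\kappa+o(1))\,d .
$$

Choose $\kappa$ close enough to $1/3$ in part (a), or to $1/4$ in part (b), and then take $d$ large. The last display, (8) and (9) give all the stated bounds. $\square$
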